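\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill\rule{2.3mm}{2.3mm}\medskip}

\begin{document}

\begin{center}
{\LARGE A Sharp Threshold for Uniform Convergence of Polynomial Equilibria
in Smooth Bayesian Games with a Cutoff}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Guo, Xu and Zhang \cite{GXZ} approximate continuous Bayesian Nash equilibria by
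equilibria in polynomials of degree $d$, and show that every uniform cluster point
of the latter is a true equilibrium. We show that there may be no such cluster
point, even in a linear Cournot duopoly with a unique equilibrium. We consider
smooth, strongly concave games with scalar actions, in which each type has a
density proportional to $(1-x^2)^m$ on $[-1,1]$ up to a smooth positive factor.
Suppose that the polynomial equilibria converge in $L^2$, as they do when the
equilibrium is unique, and that at the limit a player's lower action bound binds
beyond a single regular cutoff while its upper bound is slack. We prove that, for
all large $d$, the regret of this player's worst type has exact order $d^{-2}$ if
$0\le m\le 1/2$, $d^{2m-3}$ if $1/2\le m\le 3/2$, and $1$ if $m\ge 3/2$, whereas
its expected regret always has exact order $d^{-3}$. The player's behavioural
functions converge uniformly if $m<3/2$, and otherwise no subsequence does.
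For independent types which are uniform on a ball and enter the utilities through
one coordinate, the transition occurs between dimensions three and four.
Applications are given to Cournot competition and to rent-seeking contests with
a binding minimum effort.

\section{Introduction}

In a Bayesian game with a continuum of types, each player selects a behavioural
function which assigns an action to each of its types. Meirowitz \cite{Mei03}
obtained equilibria in continuous behavioural functions under an equi-continuity
hypothesis, and Guo, Xu and Zhang \cite{GXZ} derived this hypothesis from growth
and Lipschitz conditions on the expected utilities. Their solution concept asks
\emph{every} type to act optimally. In this it differs from the almost sure
concept used, for instance, by Ui \cite{Ui16}. See Su and Xu \cite{SX25} for
recent results on existence, uniqueness and stability.

To compute an equilibrium, Guo, Xu and Zhang restrict the players to polynomials
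of degree at most $d$ with values in the action spaces. They justify the scheme by
proving that any cluster point of the polynomial equilibria in the infinity norm is
an equilibrium \cite[Theorem 4.1]{GXZ}. Tao and Xu \cite{TX24} extend the scheme
and its convergence analysis to generalized Bayesian games. A statement about
cluster points leaves two questions open: whether any exist, and how far from
optimal the action of a given type can be at degree $d$. One might expect that
smoothness, strong concavity and uniqueness are enough for uniform convergence.
They are not.

The closest quantitative results that we know concern \emph{linear} least squares
approximation. Wang \cite{Wang} finds the optimal uniform rates of orthogonal
projection with the weight $(1-x^2)^m$. For a piecewise analytic function with a
kink they are $d^{-1}$ if $m\le1/2$ and $d^{m-3/2}$ if $m>1/2$. Pointwise estimates
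are given by Xiang, Kong, Liu and Wang \cite{XKLW}. Maran and Szepesv\'ari
\cite{MS26} study how the sampling law amplifies uniform errors in regression, and
Pinsky, Stanton and Trapa \cite{PST} exhibit dimension thresholds for the
convergence of Fourier series away from a singularity.

The exponents in this paper are those which Wang's rates suggest, but they do not
follow from the linear theory. A polynomial equilibrium is not the orthogonal
projection of the true one. In the Cournot game the unconstrained best response is
affine and is reproduced without error. The whole error is caused by the action
constraints, which bind at an unknown set of points that changes with $d$.
Constrained least squares problems of this kind are treated algorithmically by
Zala, Kirby and Narayan \cite{ZKN}, who observe in numerical examples that the
constraints do not change the rates. Moreover, to exclude cluster points one needs
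a lower bound at every large degree, and not only along a subsequence.

Our contributions are the following.

\begin{itemize}
\item For smooth, strongly concave games with the priors described in the abstract,
we find the exact orders of the expected regret and of the worst type's regret
along polynomial equilibria which converge in $L^2$, for any player who has one
regular cutoff at the limit (Theorem \ref{t:main}). That player's behavioural
functions converge uniformly if and only if $m<3/2$. When all players have such a
cutoff, the worst type's regret has the best order attainable by polynomials if
and only if $m\le1/2$ (Proposition \ref{p:best}).

\item We obtain these results from two-sided estimates for a constrained, and not
necessarily quadratic, polynomial approximation problem (Theorem \ref{t:single}).
The proof uses no orthogonal polynomials. Its main step is a dilation identity in
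the spirit of Pohozaev \cite{Poh}, which balances the regret created at the cutoff
against regret at the two ends of the type space.

\item We show that \cite[Theorem 4.1]{GXZ} cannot be improved to a convergence
theorem under the existence and uniqueness conditions of that paper. In a linear
Cournot duopoly with $\mathrm{Beta}(3,3)$ costs, the uniform distance from the
polynomial equilibria to the unique equilibrium has lower limit at least $3/8$.
The same holds for types uniform on a ball of dimension at least five
(Example \ref{ex:cournot}). The threshold also applies to rent-seeking contests
with a binding minimum effort (Example \ref{ex:rent}).
\end{itemize}

Section 2 sets up the model. Section 3 analyses the polynomial best response of
one player, Section 4 transfers the estimates to equilibria, and Section 5
contains the applications.

\section{The model}

There are $n$ players. Player $i$ has a type $\theta_i\in I:=[-1,1]$, an action
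$a_i\in\A_i=[\alpha_i,\beta_i]$ and a utility function $u_i(a,\theta)$. We write
$\A=\prod_i\A_i$ and $\Theta=I^n$, and denote the common prior by $\eta$.
Throughout, $m\ge0$ is fixed and
$$
w(x):=(1-x^2)^m .
$$

\begin{assu}\label{A}
(a) Each $u_i$ is infinitely differentiable near $\A\times\Theta$, and
$\partial^2u_i/\partial a_i^2<0$ on $\A\times\Theta$.
(b) $\eta$ has a density $h(\theta)\prod_iw(\theta_i)$, where $h$ is positive and
infinitely differentiable near $\Theta$.
\end{assu}

Types may be correlated. For constant $h$ they are independent with a symmetric
Beta distribution, which is uniform when $m=0$. The marginal $\eta_i$ has density
$h_iw$ with $h_i$ smooth and positive. For every $\theta_i\in I$, the conditional
distribution $\eta_i(\cdot|\theta_i)$ is taken to have density
$h(\theta)\prod_{j\ne i}w(\theta_j)/h_i(\theta_i)$. By
\cite[Propositions 3.1 and 3.2]{GXZ}, these games satisfy the hypotheses of the
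existence theorem \cite[Theorem 3.2]{GXZ}.

For a profile $f$ of measurable functions $f_i:I\to\A_i$, let
$$
\rho_i(a_i,f_{-i},\theta_i):=\int u_i(a_i,f_{-i}(\theta_{-i}),\theta)\,
d\eta_i(\theta_{-i}|\theta_i),
$$
and let $\Psi_i(f)(\theta_i)$ be its unique maximizer over $\A_i$. The regret of
type $\theta_i$ is
$$
r_i(f,\theta_i):=\max_{a_i\in\A_i}\rho_i(a_i,f_{-i},\theta_i)
-\rho_i(f_i(\theta_i),f_{-i},\theta_i).
$$
The expected regret and the worst type's regret are
$$
E_i(f):=\int r_i(f,\theta_i)\,d\eta_i(\theta_i),\qquad
R_i(f):=\sup_{\theta_i\in I}r_i(f,\theta_i).
$$
Let $\Pol_d$ be the space of polynomials of degree at most $d$, and let
$S_d^i:=\{q\in\Pol_d:q(I)\subset\A_i\}$.

\begin{defi}[Equilibria and polynomial equilibria \cite{GXZ}]\rm
A profile $f$ is an \emph{equilibrium} if $f=\Psi(f)$, that is, $R_i(f)=0$ for all
$i$. A profile $f_d$ is a \emph{polynomial equilibrium of degree $d$} if
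$$
(f_d)_i\in\arg\max_{q\in S_d^i}
\bbe_\eta\big[u_i(q(\theta_i),(f_d)_{-i}(\theta_{-i}),\theta)\big],
\qquad i=1,\dots,n.
$$
\end{defi}

Polynomial equilibria exist for every $d$ by \cite[Theorem 4.2]{GXZ}. We are
interested in equilibria at which the weak types of a player stay at the lowest
action, as when firms with high costs do not produce.

\begin{defi}[Regular cutoff]\rm
Player $i$ has a \emph{regular cutoff} at an equilibrium $f$ if the function
$x\mapsto\partial_{a_i}\rho_i(\alpha_i,f_{-i},x)$ has exactly one zero in $I$, this
zero is simple and lies in $(-1,1)$, and
$\partial_{a_i}\rho_i(\beta_i,f_{-i},x)<0$ for all $x\in I$.
\end{defi}

It is convenient to work with the loss functions
\begin{equation}\label{e:loss}
L_i^f(a,x):=-h_i(x)\rho_i(\alpha_i+a,f_{-i},x),\qquad
0\le a\le\beta_i-\alpha_i,\quad x\in I.
\end{equation}
By differentiation under the integral, they are bounded in $C^8$ and strongly
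convex in $a$, uniformly in $f$. Hence the functions $\Psi_i(f)$ have a common
Lipschitz constant, and there is a constant $C$ such that
\begin{equation}\label{e:lip}
\|L_i^f-L_i^{\tilde f}\|_{C^8}+\|\Psi_i(f)-\Psi_i(\tilde f)\|_\infty
\le C\|f-\tilde f\|_{L^1(\eta)}
\end{equation}
for all profiles $f,\tilde f$. Convergence in the mean is then easy to obtain.

\begin{prop}[Cluster points in $L^2$]\label{p:L2}
Let Assumption \ref{A} hold. Every sequence of polynomial equilibria $f_d$ with
$d\to\infty$ has a subsequence which converges in $L^2(\eta)$ to an equilibrium.
If the equilibrium is unique, the whole sequence converges to it in $L^2(\eta)$.
\end{prop}

\pf The Bernstein polynomial of degree $d$ of $\Psi_i(f_d)$ belongs to $S_d^i$ and
is within $O(d^{-1/2})$ of $\Psi_i(f_d)$. Thus $E_i(f_d)\to0$, and strong concavity
gives $\|f_d-\Psi(f_d)\|_{L^2(\eta)}\to0$. By the Arzel\`a--Ascoli theorem,
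$\Psi(f_d)$ converges uniformly to some $f$ along a subsequence. Along it,
$f_d\to f$ in $L^2(\eta)$, and \eqref{e:lip} yields $f=\Psi(f)$. \epf

\section{Polynomial best responses}

In this section we fix the rivals' behavioural functions. Since they will vary with
$d$ in Section 4, all estimates must be uniform over a class of losses. Fix
$b,B>0$ and $\sigma\in(0,1)$.

\begin{assu}\label{B}
$L\in C^8([0,b]\times I)$, and its partial derivatives of order at most $8$ are
bounded by $B$. The function $F:=\partial_aL$ satisfies $F_a\ge\sigma$ and
$F(b,\cdot)\ge\sigma$. There is a point $c$ with $|c|\le1-\sigma$ such that
$F(0,x)/(x-c)\ge\sigma$ for all $x\ne c$.
\end{assu}

We always take $d$ sufficiently large. The meaning of ``large'' and the constants
in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m,b,B,\sigma$ unless we say
otherwise. Integrals are over $I$ with respect to $dx$ unless indicated. We write
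$$
s:=x-c,\qquad s_\pm:=\max\{\pm s,0\},\qquad
w_1:=\frac{w}{1-x^2},\qquad \tilde w:=\frac{w}{1-x^2+d^{-2}} .
$$

Let $g(x)$ minimize $L(\cdot,x)$ over $[0,b]$. Then $g=0$ on $[c,1]$, and
$F(g(x),x)=0$ on $[-1,c]$. It follows that $g\asymp s_-$, that $b-g\gtrsim1$, and
that $g$ is bounded in $C^7[-1,c]$. We extend $L$ to $a>b$ by its second order
Taylor polynomial in $a$ at $b$. Then $F$ is continuously differentiable,
$\sigma\le F_a\le B$, and $F_a,F_x$ are uniformly Lipschitz in $a\ge0$.

To a polynomial $p\ge0$ on $I$ we associate
$$
e:=p-g,\quad \Phi:=L(p,x)-L(g,x),\quad \lambda:=F(p,x),\quad
E:=\int\Phi w,\quad R:=\max_I\Phi .
$$
We also put $\gamma:=F(g,x)=\max\{F(0,x),0\}$. Note that $s_+e=s_+p\ge0$.
Convexity and Taylor's formula give
\begin{equation}\label{e:basic}
\Phi\le\lambda e,\quad \Phi\asymp\lambda e\asymp e^2+s_+e,\quad
\lambda=\gamma+O(|e|),\quad \gamma\asymp s_+,\quad s\gamma'=\gamma+O(s_+^2).
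\end{equation}
For $x\ne c$, the function $Q(a):=F_a(a,x)g'(x)+F_x(a,x)$ is uniformly Lipschitz
in $a$ and $Q(g)=\gamma'$. By the chain rule, $\lambda'=F_a(p,x)e'+Q(p)$ and
$\Phi'=\lambda e'+\int_g^pQ(a)\,da$. Therefore
\begin{equation}\label{e:der}
\lambda'=F_a(p,x)e'+\gamma'+O(|e|),\qquad \Phi'=\lambda e'+\gamma'e+O(e^2).
\end{equation}

Let $S_d:=\{p\in\Pol_d:0\le p\le b\text{ on }I\}$ and
$$
\omega_m(d):=\begin{cases}
d^{-2},&0\le m\le1/2,\\
d^{2m-3},&1/2\le m\le3/2,\\
1,&m\ge3/2.
\end{cases}
$$

\begin{thm}[Exact order of the regret of a polynomial best response]
\label{t:single}
Let Assumption \ref{B} hold and let $\bar p$ minimize $\int L(p(x),x)w$ over $S_d$.
Then for all large $d$,
\begin{itemize}
\item[(i)] $\bar p$ satisfies $E\asymp d^{-3}$ and $R\asymp\omega_m(d)$;
\item[(ii)] if $m>3/2$, then $\bar p$ takes the value $b$ in $I$ or has a zero in
$[-1,c-\delta/2]$, where $\delta>0$ depends only on $m,b,B,\sigma$.
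\end{itemize}
\end{thm}

The proof needs some preparation. We use three classical facts, see \cite{DL}.
By Jackson's theorem, a function whose $(j-1)$th derivative is Lipschitz is within
$O(d^{-j})$ of $\Pol_d$ in the infinity norm. By Markov's inequality,
$\|q'\|_\infty\le2d^2\|q\|_\infty/l$ for $q\in\Pol_d$ on an interval of length $l$.
By Bernstein's inequality, $\|q'\|_\infty\le d\|q\|_\infty$ for trigonometric
polynomials of degree $d$.

\subsection{Localized polynomials}

Write $x(\varphi):=-\cos\varphi$ and $\br{t}:=1+d|t|$, and define
$\varphi_c\in(0,\pi)$ by $x(\varphi_c)=c$. With $r:=\lceil m\rceil+4$ and
$\ell:=\lfloor d/(2r)\rfloor$, consider the Jackson kernel
$J(t):=\big(\sin(\ell t/2)/(\ell\sin(t/2))\big)^{2r}$. For $\varphi\in[0,\pi]$, the
formula
$$
J_\varphi(x(\psi)):=J(\psi-\varphi)+J(\psi+\varphi)
$$
defines an algebraic polynomial of degree at most $d/2-4$. For $\psi\in[0,\pi]$,
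\begin{equation}\label{e:J}
0\le J_\varphi(x(\psi))\lesssim\br{\psi-\varphi}^{-2r},\qquad
J_\varphi(x(\psi))\ge\tfrac12\ \text{ if }|\psi-\varphi|\le1/d .
\end{equation}
We have $w\,dx=\sin^{2m+1}\psi\,d\psi$ and
$\sin\psi\le(\sin\varphi+1/d)\br{\psi-\varphi}$. Hence
\begin{equation}\label{e:Z}
Z_\varphi:=\int J_\varphi w\asymp d^{-1}(\sin\varphi+1/d)^{2m+1}.
\end{equation}
Let $\Pi_\varphi$ be the probability measure $Z_\varphi^{-1}J_\varphi w\,dx$. In the
variable $\psi$, its density satisfies
\begin{equation}\label{e:Pi}
\frac{d\Pi_\varphi}{d\psi}\lesssim d\,\br{\psi-\varphi}^{-2r}
\Big(\frac{\sin\psi}{\sin\varphi+1/d}\Big)^{2m+1}
\le d\,\br{\psi-\varphi}^{-7}.
\end{equation}
Finally let $\Omega:=\br{s}^{-3}$. We have $\tilde w\lesssim1$ for
$|s|\le\sigma/2$, $\Omega\lesssim d^{-3}$ elsewhere, and
$\int\tilde w\lesssim\log d$. Thus
\begin{equation}\label{e:Om}
\int\Omega^2W\lesssim d^{-1},\qquad\int|s|\Omega W\lesssim d^{-2}
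\qquad\text{for }W=w\text{ and }W=\tilde w .
\end{equation}

\begin{lema}[Approximation near the cutoff and Nikolskii inequalities]
\label{l:tools}\mbox{}
\begin{itemize}
\item[(i)] If $j\in\{1,2\}$ and $\|v\|_{C^5[-1,c]}\lesssim1$, there is
$q\in\Pol_d$ with $|q-s^jv\mathbf 1_{s<0}|\lesssim d^{-j}\Omega$ on $I$.
\item[(ii)] There are $P,q^+\in\Pol_d$ with $P\asymp\Omega$ and
$0\le q^+-g\lesssim\Omega/d$ on $I$. In particular $q^+\in S_d$.
\item[(iii)] Every $q\in\Pol_{3d}$ satisfies $\|q\|_\infty\lesssim d^2\int|q|$ and
$\|q\|_\infty\lesssim d^{\max\{1,2m\}}\int|q|\tilde w$.
\end{itemize}
\end{lema}

\pf Part (i). By \eqref{e:J}, the polynomial
$H(x):=\int_x^1J_{\varphi_c}\big/\int_{-1}^1J_{\varphi_c}$ satisfies
$|H-\mathbf 1_{s<0}|\lesssim\br{s}^{-7}$. Extend $v$ to $I$ by its Taylor polynomial
at $c$, and approximate it within $O(d^{-5})$ by a polynomial $v_d$ of degree at
most $d/2$. Then $q:=s^jv_dH$ has error $O(|s|^j\br{s}^{-7}+d^{-5})$. This is
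$O(d^{-j}\Omega)$ because $\Omega\gtrsim d^{-3}$.

Part (ii). Put $P:=d\int_0^\pi J_\varphi\,\Omega(x(\varphi))\,d\varphi$. The ratio
$\Omega(x(\varphi))/\Omega(x(\psi))$ lies between $\br{\psi-\varphi}^{-3}$ and
$\br{\psi-\varphi}^{3}$, so \eqref{e:J} gives $P\asymp\Omega$. To obtain $q^+$,
apply Part (i) with $j=1$ and $v=g/s$, and add a large constant multiple of $P/d$.

Part (iii). By Bernstein's inequality, $|q(x(\psi))|\ge\|q\|_\infty/2$ on a
subinterval of $[0,\pi]$ of length $1/(6d)$. On its middle third,
$\sin\psi\gtrsim1/d$, $dx=\sin\psi\,d\psi$ and
$\tilde w\,dx\asymp\sin^{2m-1}\psi\,d\psi$. Both inequalities follow. \epf

The next lemma is a uniform version of the classical lower bound for the
approximation of $|x|$.

\begin{lema}[Unavoidable error]\label{l:kink}
Every $p\in S_d$ satisfies $E\gtrsim d^{-3}$ and $R\gtrsim d^{-2}$.
\end{lema}

\pf Fix a real Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is
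supported in $2\le|\xi|\le3$. Let $y(t):=x(\varphi_c+t/d)$ for $t\in\R$. The
frequencies of $p(y(t))$ lie in $[-1,1]$, so
$\int_\R\chi''(t)p(y(t))\,dt=0$. On the other hand,
$g(y(t))=At_-/d+O(t^2/d^2)$ on $\R$, where $A=|g'(c-)|\sin\varphi_c\gtrsim1$, and
$\int_\R\chi''(t)t_-\,dt=\chi(0)=1$. Consequently
$$
\Big|\int_\R\chi''(t)e(y(t))\,dt\Big|\gtrsim1/d .
$$
This gives $\|e\|_\infty\gtrsim1/d$. Since $|e|\le b$, the range $|t|>\sigma d/2$
contributes $O(d^{-2})$ to the integral. On the remaining range
$|y(t)|\le1-\sigma/2$, so the Cauchy--Schwarz inequality gives
$d^{-2}\lesssim d\int e^2w$. It remains to use $\Phi\gtrsim e^2$. \epf

\subsection{The multiplier and two identities}

For the rest of this section, $p$ denotes the unique minimizer of
$\int L(p(x),x)w$ over all $p\in\Pol_d$ with $p\ge0$ on $I$. If $p\le b$, then
$p=\bar p$. Conversely, if $\bar p<b$ on $I$, then $\bar p$ is a local minimizer of
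this convex problem, and again $p=\bar p$.

\begin{lema}[Expected regret and the multiplier]\label{l:mult}
Both $p$ and $\bar p$ satisfy $E\lesssim d^{-3}$. Moreover, there is a measure
$\mu\ge0$, carried by the finitely many zeros of $p$ in $I$, such that
\begin{equation}\label{e:KKT}
\int\lambda qw=\int q\,d\mu\qquad\text{for all }q\in\Pol_d,
\end{equation}
and
\begin{equation}\label{e:mu}
\mu(I)\lesssim1,\qquad
\int\Omega|\lambda|w+\int\Omega\,d\mu\lesssim d^{-2},\qquad
\int g\,d\mu\lesssim d^{-3}.
\end{equation}
If $p\le b$, then also $\mu(\{1\})\lesssim d^{-2m-2}$.
\end{lema}

\pf By \eqref{e:basic} and \eqref{e:Om}, the competitor $q^+$ has
$E\lesssim d^{-3}$. This proves the first claim, and shows that $p\not\equiv0$.
By optimality, the functional $q\mapsto\int\lambda qw$ is nonnegative on the
nonnegative elements of $\Pol_d$ and vanishes at $p$. As $1\in\Pol_d$, it extends
to a positive functional on $C(I)$. This gives $\mu$, and $\int p\,d\mu=0$ locates
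its support.

We have $|\lambda|\lesssim s_++|e|$ and $\int e^2w\lesssim d^{-3}$. The choice $q=1$
therefore gives $\mu(I)\lesssim1$, and \eqref{e:Om} gives
$\int\Omega|\lambda|w\lesssim d^{-2}$. The choice $q=P$ then bounds
$\int\Omega\,d\mu$. Next, since $\lambda e\ge0$,
$$
\int g\,d\mu\le\int(q^+-p)\,d\mu=\int\lambda(q^+-g)w-\int\lambda ew\lesssim d^{-3}.
$$
If $p\le b$, then $|\lambda|\lesssim1$, and $q=J_\pi$ gives
$\mu(\{1\})\lesssim Z_\pi\asymp d^{-2m-2}$. \epf

We do not know where the atoms of $\mu$ are. However, the polynomial $sp'-p$, which
generates dilations about the cutoff, vanishes at all of them except possibly
$\pm1$.

\begin{lema}[Dilation identity]\label{l:dil}
With the first term omitted when $m=0$,
\begin{multline}\label{e:dil}
2m\int xs\,\Phi w_1+\sum_{x=\pm1}|s|\big(\Phi w+\mu(\{x\})|p'|\big)\\
=\int(\Phi+\gamma e+\lambda e)w
+O\Big(\int|s|\Phi w+\int|s|g\,d\mu+d^{-4}\Big).
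\end{multline}
Consequently
\begin{equation}\label{e:ends}
\int\Phi w_1\lesssim d^{-3}\quad\text{if }m>0,\qquad
\Phi(\pm1)+\mu(\{1\})|p'(1)|\lesssim d^{-3}\quad\text{if }m=0 .
\end{equation}
\end{lema}

\pf At an interior zero of $p$ we have $p'=0$, and at a zero $x=\pm1$ we have
$sp'\le0$. Hence \eqref{e:KKT} gives
$$
\int\lambda(sp'-p)w=-\sum_{x=\pm1}\mu(\{x\})|sp'| .
$$
Let $\zeta:=sg'-g$. By \eqref{e:basic} and \eqref{e:der},
$$
\lambda(sp'-p)=s\lambda e'-\lambda e+\lambda\zeta
=s\Phi'-\gamma e-\lambda e+O(|s|\Phi)+\lambda\zeta .
$$
Integration by parts gives
$\int s\Phi'w=\sum_{x=\pm1}|s|\Phi w-\int\Phi w+2m\int xs\,\Phi w_1$.
Moreover $\zeta=s_-^2\int_0^1t\,g''(c+ts)\,dt$. Thus $|\zeta|\lesssim|s|g$, and
Lemma \ref{l:tools}(i) applies to $\zeta$ with $j=2$. Together with \eqref{e:KKT}
and \eqref{e:mu}, this yields $\int\lambda\zeta w=\int\zeta\,d\mu+O(d^{-4})$, which
proves \eqref{e:dil}.

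The right hand side of \eqref{e:dil} is $O(d^{-3})$ by Lemma \ref{l:mult}. Since
$xs\ge\sigma-(1-x^2)$, we have $\sigma\int\Phi w_1\le\int xs\,\Phi w_1+E$ for $m>0$.
Both estimates in \eqref{e:ends} follow. \epf

\begin{lema}[From integral to uniform bounds]\label{l:sup}
If $m=0$, then $R\lesssim d^{-1}$. For any $m\ge0$, if
$\int\Phi\tilde w\lesssim d^{-3}$, then $R\lesssim d^{-2}+d^{2m-3}$.
\end{lema}

\pf Let $v:=p-q^+$. As $s_+=s-s\mathbf 1_{s<0}$, Lemma \ref{l:tools} provides
$z\in\Pol_d$ such that $|z-s_+|+|v-e|\lesssim\Omega/d$. By \eqref{e:basic},
$$
v^2+|zv|\lesssim\Phi+|s|\Omega/d+\Omega^2/d^2,\qquad
\Phi\lesssim v^2+|zv|+d^{-2}.
$$
Integrate the first inequality against $w=1$ or against $\tilde w$, use
\eqref{e:Om}, and apply Lemma \ref{l:tools}(iii) to the polynomials $v^2$ and $zv$.
The second inequality then gives the claims. \epf

For the lower bound, we shall deduce from \eqref{e:dil} that $\Phi w_1$ has mass of
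order $d^{-3}$ away from the cutoff. We must then show that this mass cannot be
spread thinly over the interval. That is the purpose of a second test polynomial,
$s^2p''$.

\begin{lema}[Regret away from the cutoff]\label{l:away}
Let $0<\delta\le\sigma/2$, and suppose that
\begin{equation}\label{e:H}
p\le b\ \text{ on }I,\qquad p>0\ \text{ on }[-1,c-\delta/2].
\end{equation}
Define
\begin{equation}\label{e:X}
X:=\big[\lambda e's^2w\big]_{-1}^{1}-\int\lambda e'(s^2w)'
-(1-c)^2p''(1)\mu(\{1\}).
\end{equation}
Then, for large $d$ and with constants which may also depend on $\delta$,
\begin{equation}\label{e:away}
\int_{|s|\ge\delta}\Phi\tilde w\lesssim d^{-2}\max\{X,0\}+d^{-7/2}.
\end{equation}
\end{lema}

\pf Note that $|\lambda|\lesssim1$. Let $t_j$ be the zeros of $p$ in $(-1,1)$, and
put
$$
D_j:=(t_j-c)^2p''(t_j)\mu(\{t_j\})\ge0,\qquad D:=\int s^2(e')^2w+\sum_jD_j .
$$
We first bound $D$ by $X$, and then bound the regret on each side of the cutoff
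by $D$.

\emph{Step 1.} Since $\mu(\{-1\})=0$, the choice $q=s^2p''$ in \eqref{e:KKT} gives
$$
\int\lambda s^2p''w=\sum_jD_j+(1-c)^2p''(1)\mu(\{1\}).
$$
The function $g''$ is bounded and vanishes for $s>0$, while $|\lambda|\lesssim|e|$
for $s<0$. We may therefore replace $p''$ by $e''$ on the left at a cost of
$O(d^{-3/2})$. Integrating by parts on $[-1,c]$ and on $[c,1]$, we get
$$
\sum_jD_j+\int\lambda'e's^2w=X+O(d^{-3/2}).
$$
By \eqref{e:der}, $\lambda'e'\ge\frac\sigma2(e')^2+\gamma'e'-Ce^2$. Furthermore,
$$
\int\gamma'e's^2w=\big[p\gamma's^2w\big]_c^1-\int_c^1p\,(\gamma's^2w)'=O(d^{-3}),
$$
by $s_+p\lesssim\Phi$, $E\lesssim d^{-3}$ and \eqref{e:ends}. Hence
\begin{equation}\label{e:DX}
D\lesssim\max\{X,0\}+d^{-3/2}.
\end{equation}

\emph{Step 2: the region $s\le-\delta$.} Define $\varphi^*\in(0,\pi)$ by
$x(\varphi^*)=c-\delta/2$, and let $u(\psi):=\lambda(x(\min\{\psi,\varphi^*\}))$.
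Suppose that $x(\varphi)\le c-\delta$. By \eqref{e:H}, $\mu$ has no mass in
$[-1,c-\delta/2]$. Therefore \eqref{e:KKT}, \eqref{e:J} and \eqref{e:Z} give
$$
0\le\int\lambda\,d\Pi_\varphi=Z_\varphi^{-1}\int J_\varphi\,d\mu
\lesssim d^{2m+2-2r}\le d^{-6}.
$$
Also $\Pi_\varphi(\psi>\varphi^*)\lesssim d^{-6}$ by \eqref{e:Pi}. The mean of $u$
under $\Pi_\varphi$ is thus $O(d^{-6})$, and
$$
|u(\varphi)|\lesssim d^{-6}+\int_0^{\varphi^*}|u'(\psi)|G(\varphi,\psi)\,d\psi,
\qquad
G(\varphi,\psi):=\begin{cases}
\Pi_\varphi([0,\psi]),&\psi<\varphi,\\
\Pi_\varphi([\psi,\pi]),&\psi\ge\varphi.
\end{cases}
$$
By \eqref{e:Pi}, $G\lesssim\br{\psi-\varphi}^{-6}$. For $\psi<\varphi$ the first
bound in \eqref{e:Pi} gives the extra factor $(\psi/\varphi)^{2m+1}$, because
$\sin\varphi\asymp\varphi$ on $[0,\varphi^*]$.

Let $V(\varphi):=\varphi^{2m+1}(\varphi+1/d)^{-2}$, so that
$\tilde w\,dx\asymp V\,d\varphi$ on $[0,\varphi^*]$. The ratio $V(\varphi)/V(\psi)$
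is at most $(\varphi/\psi)^{2m+1}$ if $\psi<\varphi$, and at most
$\br{\psi-\varphi}^2$ otherwise. In both cases
$$
V(\varphi)G(\varphi,\psi)\lesssim V(\psi)\br{\psi-\varphi}^{-4}.
$$
By the Cauchy--Schwarz inequality,
$u(\varphi)^2\lesssim d^{-12}+d^{-1}\int_0^{\varphi^*}(u')^2G\,d\psi$. Multiplying
by $V(\varphi)$ and integrating, we obtain
$$
\int_{s\le-\delta}\lambda^2\tilde w
\lesssim d^{-10}+d^{-2}\int_0^{\varphi^*}(u')^2V\,d\psi
\lesssim d^{-10}+d^{-2}\int_{s\le-\delta/2}(\lambda')^2w .
$$
Here we used $u'=\lambda'\sin\psi$ and $V(\psi)\le\psi^{2m-1}$. For $s<0$ we have
$\Phi\asymp\lambda^2$ and $|\lambda'|\lesssim|e'|+|e|$. Hence
\begin{equation}\label{e:left}
\int_{s\le-\delta}\Phi\tilde w\lesssim d^{-2}D+d^{-5}.
\end{equation}

\emph{Step 3: spacing of the zeros in $s\ge\delta$.} Let
$x_0=x(\varphi)\ge c+\delta$ and $\Delta:=(\sin\varphi+1/d)/d$. Since
$|x(\psi)-x_0|\le\Delta\br{\psi-\varphi}^2$, estimate \eqref{e:Pi} gives
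$\int(x-x_0)^2d\Pi_\varphi\lesssim\Delta^2$. Since
$\lambda\ge\gamma\ge\sigma\delta/2$ for $s\ge\delta/2$, it also gives
$\int\lambda\,d\Pi_\varphi\ge\sigma\delta/4$. For
$q:=J_\varphi\cdot\big(K_0^2-(x-x_0)^2/\Delta^2\big)$ with a large constant $K_0$,
we conclude from \eqref{e:KKT} that
$$
Z_\varphi^{-1}\int q\,d\mu\ge K_0^2\sigma\delta/4-C>0 .
$$
So $p$ has a zero within distance $K_0\Delta$ of $x_0$. If $1-x_0\ge K_1/d^2$ with
a large constant $K_1$, this zero is smaller than $1$. If $x_0$ is closer to $1$,
we use the zero found for the point $1-K_1/d^2$. Thus, for every $x\ge c+\delta$,
\begin{equation}\label{e:gap}
\sum_{t_j\ge c+\delta/2}\frac1{(x-t_j)^2}\gtrsim\frac{d^2}{1-x^2+d^{-2}} .
\end{equation}

\emph{Step 4: the region $s\ge\delta$.} Let $t_j\ge c+\delta/2$. As $t_j$ is a
multiple zero of $p$, the function $q_j:=s^2p/(x-t_j)^2$ belongs to $\Pol_d$. It
vanishes at all other zeros of $p$, so $\int\lambda q_jw=D_j/2$. For $s>0$ we have
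$\lambda p=\lambda e\ge\Phi$, and for $s<0$ we have $\lambda p\ge\lambda g$.
Therefore
$$
\frac{D_j}2\ge\int_c^1\frac{s^2\Phi w}{(x-t_j)^2}+\int\lambda\zeta_jw,
\qquad \zeta_j:=\frac{s^2g}{(x-t_j)^2}\,\mathbf 1_{s<0}\ge0 .
$$
The function $\zeta_j$ has a Lipschitz second derivative on $I$, uniformly in $j$.
By Jackson's theorem, \eqref{e:KKT} and $\mu(I)\lesssim1$,
$$
\int\lambda\zeta_jw\ge\int\zeta_j\,d\mu-Cd^{-3}\ge-Cd^{-3}.
$$
There are at most $d$ zeros. Summing over them and using \eqref{e:gap}, we get
$\int_{s\ge\delta}\Phi\tilde w\lesssim d^{-2}D+d^{-4}$. Together with \eqref{e:DX}
and \eqref{e:left}, this proves \eqref{e:away}. \epf

\subsection{Proof of Theorem \ref{t:single}}

By Lemmas \ref{l:kink} and \ref{l:mult}, $\bar p$ satisfies $E\asymp d^{-3}$ and
$d^{-2}\lesssim R\lesssim1$. We still need the upper bound on $R$ for $m<3/2$, the
lower bound for $m>1/2$, and Part (ii). Extend $g|_{[-1,c]}$ to $I$ by its Taylor
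polynomial at $c$ and apply Jackson's theorem to the derivative. This gives
$q^\circ\in\Pol_d$ with
\begin{equation}\label{e:qo}
|q^\circ|\lesssim1\ \text{ on }I,\qquad
|q^\circ-g|+|(q^\circ-g)'|\lesssim d^{-2}\ \text{ on }[-1,c].
\end{equation}

\medskip\noindent\emph{Upper bound for $0<m<3/2$.} Since $\tilde w\le w_1$,
\eqref{e:ends} and Lemma \ref{l:sup} show that $p$ satisfies
$R\lesssim\omega_m(d)$. In particular $\|e\|_\infty\to0$, so $p=\bar p$ for large
$d$.

\medskip\noindent\emph{Upper bound for $m=0$.} By Lemma \ref{l:sup},
$\|e\|_\infty\lesssim d^{-1/2}$. Hence $p=\bar p$, and \eqref{e:H} holds with
$\delta=\sigma/2$. Let $U:=d^{-3}+\int\Phi\tilde w$. We claim that
\begin{equation}\label{e:X0}
X\le C\sqrt{dU}.
\end{equation}
Granting this, \eqref{e:away} and $E\lesssim d^{-3}$ give
$U\lesssim d^{-3}+d^{-3/2}\sqrt U$. Then $U\lesssim d^{-3}$, and Lemma \ref{l:sup}
yields $R\lesssim d^{-2}$.

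To prove \eqref{e:X0}, we first bound derivatives near the ends. By \eqref{e:J},
$d^2(J_0+J_\pi)\lesssim\tilde w$. Moreover $J_\pi\lesssim d^{-8}$ for $s\le\delta$,
and $J_0\lesssim d^{-8}$ for $s\ge0$. Lemma \ref{l:tools}(iii), \eqref{e:basic} and
\eqref{e:qo} now give
$$
\|pJ_\pi\|_\infty\lesssim d^2\int pJ_\pi\lesssim U,\qquad
\|(p-q^\circ)J_0\|_\infty^2\lesssim d^2\int(p-q^\circ)^2J_0^2\lesssim U .
$$
We apply Markov's inequality to these two products and to $J_0,J_\pi$. Since
$J_0(-1)=2$ and $J_\pi\ge1/2$ on $[1-\frac14d^{-2},1]$, the Leibniz rule gives
\begin{equation}\label{e:loc}
|e'(-1)|\lesssim d^2\sqrt U,\qquad
|p^{(j)}|\lesssim d^{2j}U\ \text{ on }[1-\tfrac14d^{-2},1],\quad j\le3 .
\end{equation}

We now estimate the terms of \eqref{e:X}, where $w=1$. By \eqref{e:der} and
\eqref{e:ends},
$$
\int s\lambda e'=[s\Phi]_{-1}^1+O(E)=O(d^{-3}),\qquad
|\lambda e'|(-1)\lesssim\sqrt{\Phi(-1)}\;d^2\sqrt U\lesssim\sqrt{dU}.
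$$
At the right end, let $\tau:=\frac14d^{-2}(d^3U)^{-1/2}\le\frac14d^{-2}$, so that
$d^{-3}/\tau\asymp d^4U\tau\asymp\sqrt{dU}$. By \eqref{e:loc},
$$
0\le p(1-\tau)\le p(1)-\tau p'(1)+Cd^4U\tau^2 .
$$
Since $p(1)\lesssim d^{-3}$ and $0<\lambda(1)\lesssim1$, it follows that
$\lambda(1)p'(1)\le C\sqrt{dU}$. Finally, if $\mu(\{1\})>0$, then $p(1)=0$ and
$$
0\le p(1-\tau)\le\tau|p'(1)|+\tfrac12\tau^2p''(1)+Cd^6U\tau^3 .
$$
Using \eqref{e:ends} and $\mu(\{1\})\lesssim d^{-2}$, we get
$-p''(1)\mu(\{1\})\le C(d^{-3}/\tau+d^4U\tau)$. This proves \eqref{e:X0}.

\medskip\noindent\emph{Lower bound for $m>1/2$, and Part (ii).} Let
$\delta\in(0,\sigma/2]$ be a constant to be chosen. If $\bar p$ takes the value $b$
or has a zero in $[-1,c-\delta/2]$, then its regret $R$ is bounded below by a
positive constant. Suppose that neither happens. Then $\bar p=p$ and \eqref{e:H}
holds. We show that in this case
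\begin{equation}\label{e:goal}
R\gtrsim d^{2m-3}.
\end{equation}
This completes Part (i). It also proves Part (ii), since for $m>3/2$ and large $d$
it is incompatible with $R\lesssim1$.

By \eqref{e:H}, the atoms of $\mu$ at which $g>0$ satisfy $|s|\le\delta/2$. Hence
\eqref{e:mu} and \eqref{e:ends} give
$\int|s|g\,d\mu+\int_{|s|<\delta}|s|\Phi w_1\lesssim\delta d^{-3}$. The main term on
the right of \eqref{e:dil} is at least $E$, and $E\gtrsim d^{-3}$. Thus, with
constants independent of $\delta$,
$$
d^{-3}\lesssim\int_{|s|\ge\delta}\Phi w_1+\mu(\{1\})|p'(1)|+\delta d^{-3}+d^{-4}.
$$
We fix $\delta$ so small that the last two terms can be absorbed for large $d$.

On $[c+\delta,1]$ we have $0\le p\lesssim R$. By Markov's inequality,
$|p'|\lesssim d^2R$ and $|p''|\lesssim d^4R$ there. On $[-1,c-\delta]$ we have
$|\lambda|+|e|\lesssim\sqrt R$. Markov's inequality for $p-q^\circ$, together with
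\eqref{e:qo} and $R\gtrsim d^{-2}$, gives $|e'|\lesssim d^2\sqrt R$ there. In view
of Lemma \ref{l:mult},
\begin{equation}\label{e:mark}
|\lambda e'|\lesssim d^2R\ \text{ for }|s|\ge\delta,\qquad
\mu(\{1\})\big(d^2|p'(1)|+|p''(1)|\big)\lesssim Rd^{2-2m}.
\end{equation}
We have $w_1\le2\tilde w$ where $1-x^2\ge d^{-2}$, and the integral of $w_1$ over
the rest of $I$ is $O(d^{-2m})$. Therefore Lemma \ref{l:away} gives
\begin{equation}\label{e:key}
d^{-3}\lesssim\int_{|s|\ge\delta}\Phi\tilde w+Rd^{-2m}
\lesssim d^{-2}\max\{X,0\}+Rd^{-2m}+d^{-7/2}.
\end{equation}

It remains to bound $X$. Its first term vanishes because $w(\pm1)=0$, and its last
term is $O(Rd^{2-2m})$ by \eqref{e:mark}. For the middle term, let $K\ge1$ and
$y:=1-K/d^2$. We take $d$ large in terms of $K$, but the implied constants below do
not depend on $K$. We use $|(s^2w)'|\lesssim|s|w_1$ and
$|(s^2w)''|\lesssim w_1/(1-x^2)$. By \eqref{e:mark},
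$$
\int_{|x|>y}|\lambda e'(s^2w)'|\lesssim d^2R\,(K/d^2)^m .
$$
On $[-y,y]$, \eqref{e:der} allows us to replace $\lambda e'$ by $\Phi'$ at a cost of
$O(\int\Phi w_1)=O(d^{-3})$. Integration by parts and \eqref{e:ends} give
$$
\Big|\int_{-y}^y\Phi'(s^2w)'\Big|
\lesssim R\,(K/d^2)^{m-1}+\frac{d^2}K\int\Phi w_1
\lesssim K^mRd^{2-2m}+\frac1{Kd}.
$$
Hence $|X|\lesssim K^mRd^{2-2m}+1/(Kd)+d^{-3}$, and \eqref{e:key} becomes
$$
d^{-3}\lesssim K^mRd^{-2m}+K^{-1}d^{-3}+d^{-7/2}.
$$
Choosing $K$ to be a sufficiently large constant, we obtain \eqref{e:goal}. \epf

\section{Convergence and divergence of polynomial equilibria}

We return to the game. In this section the constants may depend on the game and on
the limiting equilibrium.

\subsection{Types in an interval}

\begin{thm}[Exact rates and the threshold $m=3/2$]\label{t:main}
Let Assumption \ref{A} hold, and let player $i$ have a regular cutoff at an
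equilibrium $f$. Let $f_d$ be polynomial equilibria, with $d$ running through an
infinite set, such that $f_d\to f$ in $L^2(\eta)$. Then
\begin{itemize}
\item[(i)] $E_i(f_d)\asymp d^{-3}$ and $R_i(f_d)\asymp\omega_m(d)$ for all large $d$
in this set;
\item[(ii)] $(f_d)_i\to f_i$ uniformly on compact subsets of $(-1,1)$, and uniformly
on $I$ if $m<3/2$;
\item[(iii)] if $m\ge3/2$, then $\liminf_d\|(f_d)_i-f_i\|_\infty>0$;
\item[(iv)] if $m>3/2$ and $x^*$ is the endpoint of $I$ at which $f_i>\alpha_i$,
then
$$
\liminf_d\|(f_d)_i-f_i\|_\infty\ge\min\{f_i(x^*)-\alpha_i,\ \beta_i-f_i(x^*)\}.
$$
\end{itemize}
\end{thm}

\pf After replacing $\theta_i$ by $-\theta_i$ if necessary, we may assume that
$x^*=-1$. The loss $L_i^f$ in \eqref{e:loss} then satisfies Assumption \ref{B} with
$b=\beta_i-\alpha_i$. By \eqref{e:lip}, $L_i^{f_d}\to L_i^f$ in $C^8$. A single
simple interior zero persists under small $C^1$ perturbations. Hence, for large $d$,
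the losses $L_i^{f_d}$ satisfy Assumption \ref{B} with common constants. For these
losses,
$$
\bar p=(f_d)_i-\alpha_i,\qquad g=\Psi_i(f_d)-\alpha_i,
$$
and the function $\Phi$ associated with $\bar p$ is $h_i\,r_i(f_d,\cdot)$. Moreover
$g\to f_i-\alpha_i$ uniformly, by \eqref{e:lip}.

Part (i). We have $E_i(f_d)=E$ and $R_i(f_d)\asymp R$, so this is Theorem
\ref{t:single}(i).

Parts (ii) and (iii). By \eqref{e:basic},
$\|\bar p-g\|_\infty^2\lesssim R\lesssim\|\bar p-g\|_\infty$. With Part (i), this
proves the claims concerning $I$. On a fixed compact subinterval of $(-1,1)$, the
weight $w$ is bounded below, so the integral of $(\bar p-q^+)^2$ over it is
$O(d^{-3})$. The first inequality of Lemma \ref{l:tools}(iii), rescaled to that
subinterval, gives $|\bar p-g|=O(d^{-1/2})$ there.

Part (iv). Theorem \ref{t:single}(ii) provides points $x_d$ such that either
$\bar p(x_d)=b$, or $\bar p(x_d)=0$ and $x_d\le c-\delta/2$. In both cases
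$|\bar p-g|(x_d)\gtrsim1$, so $|x_d|\to1$ by Part (ii). Along the degrees of the
first kind, the error at $x_d$ is at least $\beta_i-f_i(-1)-o(1)$, since
$f_i(1)=\alpha_i<f_i(-1)$. Along those of the second kind, $x_d\to-1$ and the error
tends to $f_i(-1)-\alpha_i$. \epf

\begin{cor}[Existence of uniform cluster points]\label{c:cluster}
Let Assumption \ref{A} hold, and let $f_d$ be any polynomial equilibria with
$d\to\infty$.
\begin{itemize}
\item[(i)] If $m<3/2$, the equilibrium is unique and every player has a regular
cutoff at it, then $f_d$ converges to it uniformly.
\item[(ii)] If $m\ge3/2$ and at every equilibrium some player has a regular cutoff,
then $\{f_d\}$ has no cluster point in the infinity norm.
\end{itemize}
\end{cor}

\pf Part (i) follows from Proposition \ref{p:L2} and Theorem \ref{t:main}(ii). For
Part (ii), the limit of a uniformly convergent subsequence would agree almost
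everywhere with an equilibrium, by Proposition \ref{p:L2}. Both are continuous, so
they would coincide. This contradicts Theorem \ref{t:main}(iii). \epf

The next proposition shows that the loss of accuracy for $m>1/2$ is caused by the
way in which the scheme selects its polynomials. Better ones always exist.

\begin{prop}[Best possible polynomial profiles]\label{p:best}
Let Assumption \ref{A} hold, and let every player have a regular cutoff at an
equilibrium $f$. There are profiles $q_d\in\prod_iS_d^i$ with
$\|q_d-f\|_\infty\lesssim d^{-1}$ and $R_i(q_d)\lesssim d^{-2}$ for all $i$.
Conversely, any profiles $q_d\in\prod_iS_d^i$ which converge to $f$ in $L^2(\eta)$
satisfy $R_i(q_d)\gtrsim d^{-2}$ and $E_i(q_d)\gtrsim d^{-3}$ for large $d$.
\end{prop}

\pf Take $(q_d)_i:=\alpha_i+q^+$, where $q^+$ is given by Lemma \ref{l:tools}(ii)
for the loss $L_i^f$, after a reflection if necessary. Against $f_{-i}$, every type
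has regret $O(\Omega^2/d^2+|s|\Omega/d)=O(d^{-2})$. Moreover
$\|q_d-f\|_{L^1(\eta)}\lesssim d^{-2}$. By \eqref{e:lip}, replacing $f_{-i}$ with
$(q_d)_{-i}$ changes the regret by $O(d^{-2})$. The converse is Lemma \ref{l:kink},
applied to $L_i^{q_d}$ as in the proof of Theorem \ref{t:main}. \epf

Two comments may help to interpret these results. First, the types whose actions
remain far from optimal have probability tending to zero, by Theorem
\ref{t:main}(ii). The failure concerns precisely the requirement, emphasized in
\cite{GXZ}, that every type should optimize. Second, it can be repaired by one exact
best response step, as in Sloan's iterated Galerkin method \cite{Sloan}. Indeed,
by \eqref{e:lip}, $\Psi(f_d)\to f$ uniformly whenever $f_d$ converges to an
equilibrium $f$ in $L^2(\eta)$.

We make no claim about players with several cutoffs. The dilation in Lemma
\ref{l:dil} has only one centre, and our proof does not cover that case.

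\subsection{Uniform priors on balls}

For scalar types, the divergence in Theorem \ref{t:main} occurs for densities which
vanish at the ends. In higher dimensions it occurs for uniform priors.

\begin{prop}[Reduction to one dimension]\label{p:ball}
Let the types be independent and uniformly distributed on the unit ball of $\R^k$.
Suppose that $u_i$ depends on the types only through their first coordinates
$x_1,\dots,x_n$, and satisfies Assumption \ref{A}(a) as a function of these. Then
the equilibria, and the polynomial equilibria of total degree at most $d$, are
exactly those of the game with types $x_i\in I$, constant $h$ and $m=(k-1)/2$.
\end{prop}

\pf The density of $x_i$ is proportional to $(1-x^2)^{(k-1)/2}$. By independence,
$\rho_i$ depends on $\theta_i$ only through $x_i$, whatever the rivals play. The
same is then true of exact best responses.

Write $\theta_i=(x,y)$ with $y\in\R^{k-1}$. Given $x$, the vector $y$ is uniform on
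a ball of radius $\sqrt{1-x^2}$. The conditional expectation of a monomial
$x^jy^\nu$ is therefore zero if $|\nu|$ is odd, and a multiple of
$x^j(1-x^2)^{|\nu|/2}$ otherwise. Thus, if $q$ is a polynomial of total degree at
most $d$ with values in $\A_i$, then $\bbe[q\,|\,x]\in S_d^i$. By Jensen's
inequality and strict concavity, $\bbe[q\,|\,x]$ gives a strictly higher expected
utility than $q$ unless the two coincide. So polynomial best responses depend on
$x$ only, and they are the best responses within $S_d^i$. \epf

In the situation of Theorem \ref{t:main}, the worst type's regret is therefore of
exact order $d^{-2}$ for $k=1,2$, of order $d^{-1}$ for $k=3$, and of order $1$ for
all $k\ge4$.

\section{Applications to Cournot competition and rent-seeking contests}

In both examples the types are independent with density proportional to $w$.
By Proposition \ref{p:ball}, they may equally be the first coordinates of vectors
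which are uniform on the unit ball of $\R^k$, with $m=(k-1)/2$.

\begin{ex}[Cournot duopoly with private costs]\label{ex:cournot}\rm
Let $n=2$, $\A_1=\A_2=[0,1]$ and
$$
u_i(a,\theta)=a_i\Big(1-a_1-a_2-\frac{1+\theta_i}2\Big).
$$
The unit costs $(1+\theta_i)/2$ have the $\mathrm{Beta}(m+1,m+1)$ distribution. The
Jacobian of $(\partial_{a_1}u_1,\partial_{a_2}u_2)$ in $a$ is constant and negative
definite. The game thus meets the conditions of both the existence theorem and the
uniqueness theorem in \cite[Theorems 3.2 and 3.4]{GXZ}.

If the rival's mean output is $M$, then
$\partial_{a_i}\rho_i=(1-\theta_i)/2-M-2a_i$, and the best response is
$(1-2M-\theta_i)_+/4$. Its mean is a nonincreasing function of $M$ with Lipschitz
constant $1/2$, and equals $1/4$ at $M=0$. The equilibrium is therefore unique and
symmetric, with $0<M\le1/4$. Explicitly,
$$
f_i(\theta_i)=\tfrac14(c-\theta_i)_+,\qquad c=1-2M\in[\tfrac12,1).
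$$
Both firms have a regular cutoff at $c$, and $3/8\le f_i(-1)<1/2$. By Proposition
\ref{p:L2}, Theorem \ref{t:main} applies to every sequence of polynomial equilibria.
Such a sequence converges uniformly if $m<3/2$, and has no uniform cluster point if
$m\ge3/2$. For $m>3/2$,
$$
\liminf_{d\to\infty}\|(f_d)_i-f_i\|_\infty\ge\tfrac38 .
$$
The proof shows what goes wrong. At every large degree, either a firm with almost
zero cost produces nothing, or a firm with an almost extreme cost produces at full
capacity. This happens for $\mathrm{Beta}(3,3)$ costs, where the utilities and the
prior density are all polynomials, and for uniform types on a ball of any dimension
$k\ge5$.
\end{ex}

\begin{ex}[Rent-seeking contest with a minimum effort]\label{ex:rent}\rm
Consider the contest of Fey \cite{Fey08} with $n\ge2$ players and a minimum effort
$\epsilon>0$, as in \cite[Section 5]{GXZ}:
$$
u_i(a,\theta)=\frac{a_i}{a_1+\dots+a_n}-\kappa(\theta_i)a_i,\qquad
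\A_i=[\epsilon,1/\kappa_0].
$$
Here $\kappa$ maps $I$ affinely onto $[\kappa_0,\kappa_1]\subset(0,\infty)$. We
assume that
\begin{equation}\label{e:rent}
\kappa_0<\frac{n-1}{n^2\epsilon}<\kappa_1 .
\end{equation}
In other words, $\epsilon$ lies strictly between the complete information
equilibrium efforts for the highest and for the lowest common cost.

Assumption \ref{A} holds. The equilibrium is unique by \cite[Section 5]{GXZ}, and
hence symmetric. Let $Y\ge(n-1)\epsilon$ be the rivals' total equilibrium effort.
Then
$$
\partial_{a_i}\rho_i=\bbe\Big[\frac{Y}{(a_i+Y)^2}\Big]-\kappa(\theta_i).
$$
At $a_i=1/\kappa_0$ the expectation is at most $\kappa_0/4$, so the derivative is
negative. Let $\kappa^*$ be the value of the expectation at $a_i=\epsilon$. Since
$y/(\epsilon+y)^2$ is decreasing for $y\ge\epsilon$, we have
$\kappa^*\le(n-1)/(n^2\epsilon)<\kappa_1$. If $\kappa^*\le\kappa_0$, all types of
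all players would choose $\epsilon$. Then $\kappa^*=(n-1)/(n^2\epsilon)$, which
contradicts \eqref{e:rent}. Hence $\kappa_0<\kappa^*<\kappa_1$, and every player has
a regular cutoff.

By Proposition \ref{p:L2}, Theorem \ref{t:main} and Corollary \ref{c:cluster}, the
polynomial equilibria of this contest satisfy $E_i(f_d)\asymp d^{-3}$ and
$R_i(f_d)\asymp\omega_m(d)$. For uniformly distributed costs they converge
uniformly, and by Proposition \ref{p:best} both regrets have the best possible
order. For $m\ge3/2$ no subsequence converges uniformly.
\end{ex}

\end{document}
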